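# Self-Annealing of the Adaptive Normalized Gradient Algorithm for Recurrent Neural Networks and Linear Filters with Noisy Targets

Claude

*Autonomous unpublished manuscript*

**This letter analyzes the adaptive normalized gradient algorithm, in which the regularization term in the denominator of the learning rate is itself trained by gradient descent. We assume gaussian target noise, a constant meta step, and a positive floor under the regularization term, all of arbitrary size. For split-complex recurrent networks trained on independent, identically distributed bounded sequences, we prove that for every gain, almost every bounded run anneals itself: the learning rate decays like \(k^{-1/4}\), by an explicit law, and the gradient of the nonconvex error function tends to zero. This requires that the Hessian not annihilate the gradient noise at any stationary point. With a quadratic penalty and restarts on leaving a large ball, neither that condition nor boundedness has to be assumed, and the weights converge almost surely from almost every initial point. For the corresponding linear filter, we prove almost sure convergence to the true weights without penalty or restarts. The inputs must be bounded and satisfy an excitation condition, but they may be dependent and nonstationary. Gains up to 2 are covered, and all gains are covered if each input has a conditional density bounded below near the origin. In contrast, with the \(O(1/k)\) meta step of the earlier theory, the weights of the noisy network are almost surely unbounded.**

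## 1 Introduction

A normalized gradient algorithm divides a gain \(\mu\) by the squared sensitivity of the output plus a regularization term \(\varepsilon\). Hanna and Mandic (2003) and Mandic (2004) proposed to learn \(\varepsilon\) by a second gradient descent, with meta step \(\rho\). For linear filters this is the generalized normalized gradient descent (GNGD) algorithm. Mandic (2004) reported that it is insensitive to its initial parameters and converges where the normalized least mean square algorithm diverges. Xu, Zhang, and Liu (2010) extended the method to split-complex recurrent networks and proved convergence for exact gradients. Their theorem assumes bounded recurrent weights, a regularization term above a constant that depends on that bound, and a meta step \(O(1/k)\) small enough to keep it there. In that regime the algorithm would also converge with the adaptation switched off. It has remained open whether the adaptation can itself produce convergence, which is what it was designed to do.

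The update of \(\varepsilon\) is driven by the inner product of two consecutive gradients, as in other hypergradient rules (Sutton, 1992; Almeida, Langlois, Amaral, & Plakhov, 1999; Baydin, Cornish, Martínez Rubio, Schmidt, & Wood, 2018). Classical almost sure results for such rules build in a tendency of the step to decrease, through a counter (Kesten, 1958; Delyon & Juditsky, 1993) or a damping term (Mirzoakhmedov & Uryasev, 1983; Ruszczyński & Syski, 1986). The same is true of AdaGrad-type steps (Li & Orabona, 2019). Kushner and Yang (1995) studied tracking with the step confined to a fixed interval. More recently, Chu, Gao, Ye, and Udell (2025) analyzed a hypergradient method with rejected steps on deterministic convex problems, and named the stochastic and nonconvex cases as the next task. Zhang, Gao, Ye, and Udell (2026) developed stochastic variants and showed that a naive one can fail. Nonconvex stochastic guarantees exist for other rules, built from surrogate losses and additional gradient evaluations (Zhuang, Cutkosky, & Orabona, 2019; Jiang, Kavis, & Mokhtari, 2025). We know of no published almost sure convergence theorem on nonconvex problems for an undamped hypergradient rule with a constant meta step, and of none for the GNGD filter.

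This letter proves both under gaussian target noise, with the conditions listed in section 6. The mechanism is the following. Although \(\varepsilon\) moves up and down and sees only noisy gradients, \(\varepsilon^3\) asymptotically accumulates the squared norms of the *true* gradients. Noise keeps these norms from vanishing too quickly, so \(\varepsilon\) grows and the learning rate decays at a definite speed.

Several ingredients are borrowed. For a constant learning rate in equilibrium, the negative correlation of consecutive gradients goes back to Pflug (1990). Pesme, Dieuleveut, and Flammarion (2020) showed how weak this signal is relative to its noise, and the balance between gradient norm and curvature is a fluctuation-dissipation relation of Yaida (2019). We need pathwise versions of these relations, out of equilibrium and with the learning rate inside the feedback loop. The comparison of summed inner products with changes of the objective appears in the work on damped rules cited above. The restart device follows Chen and Zhu (1986), and our excitation condition is a weighted form of the conditional ones in Guo (1994).

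Section 2 fixes notation. Sections 3 to 5 describe the network, the algorithm, and the filter. Section 6 states the theorems, section 7 works out two examples, and section 8 concludes. All proofs are in the appendix.

## 2 Notation

For a complex vector \(z\), \(\mathrm{ri}[z]\) is the real vector obtained by stacking its real and imaginary parts. We write \(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|\) for the Euclidean inner product and norm, and \(A[u,u]=u^TAu\). For sequences, \(a_k\sim b_k\) means \(a_k/b_k\to1\). The relation \(a_k\asymp b_k\) means that the ratio eventually lies between two positive constants. Expectation is denoted by \(\mathbb E\), and \(\mathcal F_k\) is the \(\sigma\)-field generated by the data and noise of iterations \(0,\dots,k\).

## 3 Recurrent Network with Noisy Targets

The network is that of Xu et al. (2010). It has \(M\) neurons, \(N\) complex inputs, and a real activation function \(f\) applied componentwise:

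\[
s(t)=W_Ix(t)+W_Ly(t-1),\qquad y(t)=f(\mathrm{re}\,s(t))+if(\mathrm{im}\,s(t)),\qquad y(0)=0. \tag{3.1}
\]

The output is \(y_1(t)\). The real vector \(w\) collects the real and imaginary parts of \(W_I\) and \(W_L\).

A training sequence is \(z=\{x(t),d(t)\}_{t=1}^Q\). Let \(F(w,z)=\mathrm{ri}[(y_1(1),\dots,y_1(Q))]\), and let \(J(w,z)\) be its Jacobian with respect to \(w\). Iteration \(k\) uses an independent copy \(z_k\) of a random sequence \(z\) and observes the targets \(\mathrm{ri}[d_k]+\sigma\zeta_k\). The \(\zeta_k\) are independent standard gaussian vectors, independent of the \(z_k\). A single fixed training sequence is a special case.

Given an initial weight \(w_0\) and a penalty coefficient \(\lambda\ge0\), the error function and its sampled gradient are

\[
E(w)=\tfrac12\,\mathbb E\|F(w,z)-\mathrm{ri}[d]\|^2+\tfrac\lambda2\|w-w_0\|^2, \tag{3.2}
\]

\[
g_k=J(w_k,z_k)^T\big(F(w_k,z_k)-\mathrm{ri}[d_k]-\sigma\zeta_k\big)+\lambda(w_k-w_0). \tag{3.3}
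\]

Let \(H(w)\) be the Hessian of \(E\), and let \(\Sigma(w)\) be the covariance of \(g_k\) given \(w_k=w\). We put

\[
\tau(w)=\operatorname{tr}\big(H(w)\Sigma(w)\big). \tag{3.4}
\]

Since \(E\) is not convex, \(\tau\) can have either sign.

## 4 Adaptive Normalized Algorithm

Fix \(\mu,\rho,p,\varepsilon_{\min}>0\) and \(\varepsilon_0\ge\varepsilon_{\min}\). The algorithm is

\[
w_{k+1}=w_k-\eta_kg_k,\qquad \eta_k=\frac{\mu}{b_k},\qquad b_k=\|J(w_k,z_k)\|^2+\varepsilon_k, \tag{4.1}
\]

\[
\varepsilon_{k+1}=\max\Big\{\varepsilon_{\min},\ \varepsilon_k-\mu\rho\,\frac{\langle g_{k+1},g_k\rangle}{b_k^{\,p}}\Big\}. \tag{4.2}
\]

Any matrix norm may be used for \(J\).

The derivative of the next sample error with respect to \(\varepsilon_k\) is \(\mu\langle g_{k+1},g_k\rangle/b_k^2\). Hence \(p=2\) gives the algorithm of Xu et al. (2010, equations 6.8 to 6.10), with a constant meta step and a floor that keeps the learning rate positive. This is the case of main interest. Other exponents require no extra work and give other decay rates.

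In the algorithm *with restarts at radius \(r\)*, \(w_{k+1}\) is replaced by \(w_0\) whenever equation 4.1 gives \(\|w_{k+1}-w_0\|>r\). Equation 4.2 is unchanged.

## 5 The GNGD Filter

Let \(x_k\in\mathbb R^N\) and \(d_k=\langle x_k,w^*\rangle+\sigma\zeta_k\). The \(\zeta_k\) are independent standard gaussian variables, independent of the whole input process. Put

\[
e_k=\langle x_k,w_k\rangle-d_k,\qquad \kappa_k=\langle x_k,x_{k+1}\rangle,\qquad b_k=\|x_k\|^2+\varepsilon_k,\qquad\eta_k=\mu/b_k .
\]

The filter of Mandic (2004), with a floor, is

\[
w_{k+1}=w_k-\eta_ke_kx_k,\qquad
\varepsilon_{k+1}=\max\Big\{\varepsilon_{\min},\ \varepsilon_k-\mu\rho\,\frac{\kappa_ke_ke_{k+1}}{b_k^2}\Big\}. \tag{5.1}
\]

The inputs need not be independent, identically distributed, or even random.

## 6 Convergence Analysis

Assumptions A1 and A2 concern the network. Assumptions A3 and A4 concern the filter.

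**A1.** The function \(f\) is infinitely differentiable and \(f'\) has no zeros. The random sequence \(z\) is bounded, and \(x(1)\) is not almost surely zero.

**A2.** \(H(w)\Sigma(w)\ne0\) at every stationary point \(w\) of \(E\).

**A3.** The inputs satisfy \(\|x_k\|\le X\) for a constant \(X\). There are \(\ell\ge1\) and \(c_0>0\) such that for all \(k\),
\[
\mathbb E\Big[\sum_{j=k+1}^{k+\ell}\kappa_j^2\,x_jx_j^T\ \Big|\ \mathcal F_k\Big]\succeq c_0I .
\]

**A4.** For some \(c_1>0\) and all \(k\), the law of \(x_{k+1}\) given \(\mathcal F_k\) dominates \(c_1\) times Lebesgue measure on the ball \(\|x\|\le c_1\).

**Remark 1.** The logistic function and tanh satisfy A1. Assumption A2 allows saddles and continua of stationary points. For example, if \(\lambda=0\), \(\sigma>0\), and \(E(w)=0\), then \(\Sigma(w)=\sigma^2H(w)\neq0\), so the condition holds at \(w\). For bounded inputs, A4 implies A3.

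**Theorem 1.** *Assume A1, A2, and \(\sigma>0\), and run algorithm 4.1–4.2 without restarts. For every \(\lambda\ge0\), \(w_0\), \(\mu\), \(\rho\), \(p\), \(\varepsilon_{\min}\), and \(\varepsilon_0\), the following hold almost surely on the event that \(\{w_k\}\) is bounded:*

*a. \(E(w_k)\) converges, and \(\nabla E(w_k)\to0\).*

*b. The regularization term obeys*
\[
\varepsilon_k^{\,p+1}\sim(p+1)\mu\rho\sum_{j<k}\|\nabla E(w_j)\|^2,\qquad
\varepsilon_k^{\,p+2}\sim\frac{p+2}{2}\,\mu^2\rho\sum_{j<k}\tau(w_j). \tag{6.1}
\]

*c. \(\eta_k\asymp k^{-1/(p+2)}\), and \(\frac1k\sum_{j<k}\|\nabla E(w_j)\|^2\asymp k^{-1/(p+2)}\).*

**Theorem 2.** *Assume A1 and \(\lambda>0\). For almost every \(w_0\), the Hessian is invertible at every stationary point of \(E\). Fix such a \(w_0\) and any \(\mu,\rho,p,\varepsilon_{\min},\varepsilon_0\). Consider statements a to c together with:*

*d. \(w_k\) converges to a stationary point \(w^*\) with \(\tau(w^*)>0\).*

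*(i) If \(\sigma>0\) and restarts are made at a radius \(r\) with \(\lambda r^2>2E(w_0)\), then almost surely there are finitely many restarts and a to d hold.*

*(ii) Suppose there are no restarts, and either \(\sigma>0\), or \(\sigma=0\) and \(\Sigma\neq0\) at every stationary point. Then for every \(q>0\), statements a to d hold with probability at least \(1-C_q\varepsilon_0^{-q}\), where \(C_q\) does not depend on \(\varepsilon_0\).*

**Theorem 3.** *Assume A3 and \(\sigma>0\). If \(\mu>2\), assume A4 as well. Then for every \(w_0,\rho,\varepsilon_{\min},\varepsilon_0\), the filter 5.1 almost surely satisfies \(w_k\to w^*\) and*
\[
\varepsilon_k^4\sim2\mu^2\rho\sigma^2\sum_{j<k}\kappa_j^2\asymp k,\qquad
\sum_{j<k}\|w_j-w^*\|^2\sim\frac{N\sigma^2}{2}\sum_{j<k}\eta_j. \tag{6.2}
\]

**Theorem 4.** *Assume A1 and \(\sigma>0\). Run algorithm 4.1–4.2 without restarts, with \(p=2\) and with \(\rho\) replaced by deterministic numbers \(0\le\rho_k=O(1/k)\). Then \(\{w_k\}\) is almost surely unbounded.*

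For \(p=2\), statements b and d give

\[
\eta_k\sim\Big(\frac{\mu^2}{2\rho\,\tau(w^*)\,k}\Big)^{1/4}.
\]

The initial regularization affects this law only through the limit point. As \(p\) decreases to 0, the exponent in statement c approaches the value \(1/2\) guaranteed for stochastic gradient descent with a tuned schedule (Ghadimi & Lan, 2013).

Part i of theorem 2 assumes nothing about the trajectory and puts no upper bound on the learning rate. Part ii also covers noise that comes only from sampling the training sequences. Theorem 3 gives a precise form of the robustness that Mandic (2004) reported. Theorem 4 shows that a meta step chosen to be safe for exact gradients adapts too slowly under gaussian noise, however small \(\sigma\) is.

## 7 Examples

**Example 1.** Let \(x_k=(s_k,\dots,s_{k-N+1})\) be a tapped delay line. The \(s_k\) are independent and uniform on a symmetric interval, with variance \(v\). Then A3 holds with \(\ell=N\), and \(\mathbb E\kappa_k^2=Nv^2\). For \(\mu\le2\), theorem 3 gives

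\[
\varepsilon_k\sim(2\mu^2\rho\sigma^2Nv^2k)^{1/4}.
\]

Thus this filter has no steady-state misadjustment, unlike the filter with fixed \(\varepsilon\).

**Example 2.** Let \(x_k\) alternate between the two coordinate vectors of \(\mathbb R^2\). The input is persistently exciting, but \(\kappa_k=0\), so \(\varepsilon_k=\varepsilon_0\). Each coordinate of \(w_k-w^*\) is a gaussian autoregression with coefficient \(1-\mu/(1+\varepsilon_0)\). It does not converge, and it explodes if \(\mu>2(1+\varepsilon_0)\). The factor \(\kappa_j^2\) in A3 therefore cannot be omitted.

## 8 Conclusion

With gaussian target noise and a constant meta step, the adaptive normalized algorithm generates its own decreasing learning rate. Under the assumptions of section 6, this gives almost sure convergence for recurrent networks and for the GNGD filter, and the schedule is determined asymptotically.

Some questions remain. When \(\varepsilon_0\) is small, our proofs wait for large noise values to raise it, so they give no useful bound on the initial transient. The limit in theorem 2 is shown to be stationary, but not to be a minimum. For \(\mu>2\), theorem 3 does not cover tapped delay lines with \(N\ge2\), which violate A4.

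## Appendix: Proofs of the Theorems

The letters \(c\) and \(C\) denote positive constants that do not depend on time or on \(\varepsilon_0\). Put \(\alpha=\min(p,1)/10\) and \(\delta=\alpha/10\). Given a stopping time \(s\), set

\[
B=\varepsilon_s,\qquad \eta=\mu/B,\qquad G=B^{\delta},\qquad n=\lceil B^{2+\alpha}\rceil .
\]

The indices \(s,\dots,s+n\) form the *block* that starts at \(s\). An event holds *with overwhelming probability* if, for every \(q\), its probability given \(\mathcal F_s\) is at least \(1-C_qB^{-q}\).

A *noise term* is a sequence \(Z_k\) such that \(\|Z_s\|\le CG^2\) and the \(Z_k\), \(k>s\), are martingale differences whose \(L^q\) norms given \(\mathcal F_s\) are at most \(C_qG^2\) for every \(q\). By Burkholder's inequality, a sum of \(m\) consecutive terms has \(L^q\) norm at most \(C_qG^2\sqrt m\). Markov's inequality and a union bound then show that, with overwhelming probability,

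\[
\Big\|\sum_{k=i}^{j-1}Z_k\Big\|\le G^3\sqrt{j-i}\qquad(s\le i<j\le s+n+1). \tag{A.1}
\]

Note that \(G^3\sqrt n=O(B^{1+0.8\alpha})\).

We also use Lévy's zero-one law: for any event \(\mathcal A\) determined by the run, \(P(\mathcal A\mid\mathcal F_k)\) converges almost surely to the indicator of \(\mathcal A\).

### A.1 Convergence Analysis for the Network

Fix \(r>0\), and let \(K\) be the closed ball of radius \(r\) about \(w_0\). Lemmas 1 to 3 concern the algorithm with restarts at radius \(r\), under A1 and A2. Constants may depend on \(K\).

On \(K\), the Jacobian \(J\) and each derivative of \(E\) are bounded, \(\Sigma\) is continuous, and \(\|g_k\|\le C(1+\|\zeta_k\|)\). Write

\[
\nabla_k=\nabla E(w_k),\qquad \xi_k=g_k-\nabla_k,\qquad\tau_k=\tau(w_k).
\]

The weight \(w_k\) is \(\mathcal F_{k-1}\)-measurable, so the \(\xi_k\) are martingale differences. Call a time \(s\) *good* if \(\|g_s\|\le\varepsilon_s^{\delta}\).

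**Lemma 1.** *Let \(s\) be a good stopping time with \(B\) sufficiently large. With overwhelming probability, the following hold.*

*(i) \(\|g_k\|\le G/2\) for \(s<k\le s+n\).*

*(ii) If \(s\le i<j\le s+n\) and none of \(w_{s+1},\dots,w_j\) comes from a restart, then*
\[
\varepsilon_j=B\big(1+O(B^{-9\alpha})\big),\qquad \sum_{k=s}^{j-1}\|\nabla_k\|^2\le CB^{1+\alpha}, \tag{A.2}
\]
\[
E(w_j)-E(w_i)\le\eta\Big(-\frac12\sum_{k=i}^{j-1}\|\nabla_k\|^2+\frac{C(j-i)}{B}+G^3\sqrt{j-i}\Big), \tag{A.3}
\]
\[
\|w_j-w_i\|\le\eta\Big(\sum_{k=i}^{j-1}\|\nabla_k\|+C(j-i)B^{-8\alpha}+G^3\sqrt{j-i}\Big). \tag{A.4}
\]

*(iii) If none of \(w_{s+1},\dots,w_{s+n}\) comes from a restart, the sums \(S=\sum\|\nabla_k\|^2\) and \(T=\sum\tau_k\) over \(s\le k<s+n\) satisfy \(S\ge cB^{1+\alpha}\) and*
\[
S=\frac{\eta T}{2}+O(B^{1+0.8\alpha}),\qquad
\varepsilon_{s+n}-B=\frac{\mu\rho}{B^p}\big(S+O(B^{1+0.8\alpha})\big). \tag{A.5}
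\]

**Proof.** Part i follows from the gaussian tail. We work on the event that part i holds and that equation A.1 holds for \(\xi_k\) and for the finitely many noise terms introduced below.

The rate \(\eta_k\) depends on the current sample, so we compare it with a predictable one. Put \(h_s=\eta\). For \(k>s\), put \(h_k=\mu/\bar\varepsilon_{k-1}\), where the bar denotes projection onto \([B/2,2B]\).

We prove equation A.2 by induction on \(j\). We may therefore assume that \(\varepsilon_k\in[B/2,2B]\) for \(s\le k<j\). For these \(k\), the proposed increment in equation 4.2 has size at most \(CG^2B^{-p}\le1\). Hence the floor is inactive, and

\[
\eta_k=h_k\big(1+O(1/B)\big).
\]

Let \(\varphi\) be either \(E\) or \(V=\frac12\|\nabla E\|^2\). In both cases \(\|\nabla\varphi\|\le C\|\nabla E\|\) on \(K\). Taylor's formula, with derivatives taken at \(w_k\), gives

\[
\varphi(w_{k+1})-\varphi(w_k)=-\eta_k\langle\nabla\varphi,g_k\rangle+\tfrac12\eta_k^2\nabla^2\varphi[g_k,g_k]+O(G^3B^{-3}).
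\]

Replace \(\eta_k\) by \(h_k\) and separate the conditional means. We obtain

\[
\varphi(w_{k+1})-\varphi(w_k)=-h_k\langle\nabla\varphi,\nabla_k\rangle+\tfrac12h_k^2\operatorname{tr}(\nabla^2\varphi\,\Sigma)+\eta(Z_k+R_k). \tag{A.6}
\]

Here \(Z_k\) is the noise term defined by

\[
\eta Z_k=-h_k\langle\nabla\varphi,\xi_k\rangle+\tfrac12h_k^2\big(\nabla^2\varphi[g_k,g_k]-\nabla^2\varphi[\nabla_k,\nabla_k]-\operatorname{tr}(\nabla^2\varphi\,\Sigma)\big),
\]

and the remainder satisfies

\[
|R_k|\le C\Big(\frac{G\|\nabla_k\|+\|\nabla_k\|^2}{B}+\frac{G^3}{B^2}\Big)\le C\big(B^{-1/2}\|\nabla_k\|^2+B^{-1.4}\big). \tag{A.7}
\]

Similarly,

\[
\langle g_{k+1},g_k\rangle=\langle\xi_{k+1},g_k\rangle+\langle\nabla_k,g_k\rangle-\eta_kH(w_k)[g_k,g_k]+O(G^3B^{-2}).
\]

Multiply by \((B/b_k)^p=(\eta_k/\eta)^p\). This factor is \(\mathcal F_k\)-measurable, so the first term becomes the noise term \(Z'_{k+1}=\min(\eta_k/\eta,2)^p\langle\xi_{k+1},g_k\rangle\). In the other terms, replace \(\eta_k\) by \(h_k\) and separate the conditional means as before. The result is

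\[
\varepsilon_{k+1}-\varepsilon_k=-\frac{\mu\rho}{B^p}\Big(\Big(\frac{h_k}{\eta}\Big)^p\big(\|\nabla_k\|^2-h_k\tau_k\big)+Z'_{k+1}+Z''_k+R'_k\Big), \tag{A.8}
\]

where \(Z''_k\) is a noise term and \(R'_k\) obeys equation A.7.

Sum equation A.6 with \(\varphi=E\) over \(s\le k<j\), and divide by \(\eta\). Since \(E\) is bounded on \(K\),

\[
\sum_{k=s}^{j-1}\|\nabla_k\|^2\le C\big(B+n/B+G^3\sqrt n\big)\le CB^{1+\alpha}.
\]

In particular, the remainders sum to \(O(B)\). Summing equation A.8 now gives

\[
|\varepsilon_j-B|\le CB^{1+\alpha-p}\le CB^{1-9\alpha}.
\]

This closes the induction and proves equation A.2. It also shows that \(h_k\) and \(\eta_k\) are both \(\eta(1+O(B^{-9\alpha}))\).

Summing equation A.6 from \(i\) to \(j-1\) gives equation A.3. Writing \(\eta_kg_k=\eta\nabla_k+\eta\xi_k+(\eta_k-\eta)g_k\) gives equation A.4.

Over a whole block, replacing \(h_k\) by \(\eta\) in the drift terms of the normalized sums costs \(O(B)\). Equations A.6 and A.8 become

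\[
S=\frac{\eta T}{2}+O(B^{1+0.8\alpha}),\qquad
\varepsilon_{s+n}-B=\frac{\mu\rho}{B^p}\big(\eta T-S+O(B^{1+0.8\alpha})\big),
\]

which yields equation A.5.

It remains to bound \(S\) from below. At a stationary point, \(\nabla^2V=H^2\), and \(\operatorname{tr}(H^2\Sigma)>0\) by A2. By compactness,

\[
\operatorname{tr}(\nabla^2V\,\Sigma)\ge c-C\|\nabla E\|^2\quad\text{on }K.
\]

Summing equation A.6 with \(\varphi=V\) gives \(c\eta n\le CS+O(B^{1+0.8\alpha})\). Since \(\eta n\ge\mu B^{1+\alpha}\), the bound follows. ∎

**Lemma 2.** *Let \(s\) be a good stopping time with \(B\) sufficiently large. With overwhelming probability, one of the following occurs.*

*(i) There is no restart after \(s\), statements a to c hold, and \(w_{k+1}-w_k\to0\).*

*(ii) The first index \(j>s\) produced by a restart is good, and \(\varepsilon_j\ge B/2\).*

*If \(w_s=w_0\) and \(\min_{\partial K}E>E(w_0)\), then case i occurs with overwhelming probability.*

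**Proof.** Apply lemma 1 to consecutive blocks until a restart occurs. Denote the quantities of block \(m\) by \(B_m,n_m,S_m,T_m\). If lemma 1 holds in a block without restart, the block ends at a good time, \(cn_m\le T_m\le Cn_m\), and

\[
\begin{aligned}
B_{m+1}^{p+1}-B_m^{p+1}&=(1+o(1))\,(p+1)\mu\rho\,S_m,\\
B_{m+1}^{p+2}-B_m^{p+2}&=(1+o(1))\,\frac{p+2}{2}\,\mu^2\rho\,T_m,
\end{aligned} \tag{A.9}
\]

where \(o(1)\to0\) as \(B_m\to\infty\). In particular, \(B_m^{p+2}\ge B^{p+2}+m\). The probability that lemma 1 ever fails is therefore at most

\[
\sum_{m\ge0}C_q\,(B^{p+2}+m)^{-q/(p+2)}=O(B^{p+2-q})
\]

for every \(q>p+2\). Assume from now on that it never fails.

If a restart occurs, the corresponding step changes \(\varepsilon\) by at most 1. Case ii then follows from lemma 1(i) and equation A.2.

Suppose there is no restart. An incomplete block contributes \(O(B_m^{1+\alpha})=o(B_m^{p+1})\) to the first sum in equation 6.1 and \(O(n_m)=o(B_m^{p+2})\) to the second. Summing equation A.9 therefore proves statement b. Statement c follows because \(T_m\asymp n_m\). The steps have length \(O(B_m^{\delta-1})\), which tends to zero.

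For statement a, we use Sard's theorem: the critical values of \(E\) on \(K\) form a compact null set. Let \([u,v]\) be an interval that contains none of them. There is \(\gamma>0\) such that \(\|\nabla E\|\ge\gamma\) on \(K\cap E^{-1}([u,v])\). On a stretch of one block in which every step starts in that set, equation A.3 gives, for large \(B_m\),

\[
E(w_j)-E(w_i)\le\eta\Big(-\frac{\gamma^2}{4}(j-i)+G^3\sqrt{j-i}\Big)\le\frac{\eta G^6}{\gamma^2}.
\]

The middle expression is negative if the stretch is a whole block.

A passage of \(E(w_k)\) from below \(u\) to above \(v\), counted from its last visit below \(u\), consists of one initial step, at most two incomplete stretches, and some whole blocks. If it starts in block \(m\), its total rise is \(O(B_m^{6\delta-1})\). Such a passage is therefore impossible once \(B_m\) is large. Every open interval contains an interval \([u,v]\) of this kind, so \(E(w_k)\) converges.

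Every index of block \(m\) lies in a window of \(\lfloor B_m\rfloor\) steps inside that block. By equation A.3 and the convergence of \(E(w_k)\), the average of \(\|\nabla_k\|^2\) over such a window tends to zero. By equation A.4 and the Cauchy-Schwarz inequality, so does the diameter of the set of iterates in the window. Since \(\nabla E\) is Lipschitz on \(K\), we get \(\nabla_k\to0\).

For the last claim, choose \([u,v]\) as above, strictly between \(E(w_0)\) and \(\min_{\partial K}E\). The iterate that precedes a restart is within \(O(B^{\delta-1})\) of \(\partial K\). Reaching it requires a passage from below \(u\) to above \(v\), which the same estimate excludes when \(B\) is large. ∎

**Lemma 3.** *Let \(\sigma>0\). For every \(B_*\) there is \(c_*>0\) with the following property. For every \(k\), with probability at least \(c_*\) given \(\mathcal F_k\), some \(j\in\{k+1,k+4\}\) is good and has \(\varepsilon_j\ge B_*\).*

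**Proof.** Let \(z\) and \(z'\) be independent training sequences. The rows of \(J(w,z)\) and \(J(w',z')\) that belong to \(\mathrm{re}\,y_1(1)\) have inner product

\[
f'(\mathrm{re}\,s_1(1))\,f'(\mathrm{re}\,s_1'(1))\,\big\langle\mathrm{ri}[x(1)],\mathrm{ri}[x'(1)]\big\rangle .
\]

The mean square of the last factor is the squared Frobenius norm of \(\mathbb E\,\mathrm{ri}[x(1)]\mathrm{ri}[x(1)]^T\), which is positive. By A1 and compactness,

\[
P\big(\|J(w',z')J(w,z)^T\|\ge c\big)\ge c\qquad(w,w'\in K). \tag{A.10}
\]

Let \(C_0\) bound \(\|g_j\|\) when \(\|\zeta_j\|\le1\). We may assume \(B_*^\delta\ge C_0\). Require \(\|\zeta_{k+1}\|\le1\). If \(\varepsilon_{k+1}\ge B_*\), we are done.

Otherwise, put \(J=J(w_{k+2},z_{k+2})\) and \(J'=J(w_0,z_{k+3})\). By equation A.10, with conditional probability at least \(c\) there are unit vectors \(u,u'\) with \(\langle J^Tu,J'^Tu'\rangle\ge c\). After changing both signs if necessary, we also have \(\langle J^Tu,g_{k+1}\rangle\ge0\). For a large constant \(\nu\), require

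\[
\|\sigma\zeta_{k+2}+\nu u\|\le1,\qquad\|\sigma\zeta_{k+3}-\nu u'\|\le1,\qquad\|\zeta_{k+4}\|\le1 .
\]

This has conditional probability bounded below.

Then \(g_{k+2}=\nu J^Tu+O(1)\), so \(\varepsilon_{k+2}\le B_*+C\). For large \(\nu\), the proposed step is longer than \(2r\), and hence \(w_{k+3}=w_0\). It follows that \(g_{k+3}=-\nu J'^Tu'+O(1)\) and

\[
\varepsilon_{k+3}\ge\frac{c\nu^2}{(B_*+C)^p},\qquad \varepsilon_{k+4}\ge\varepsilon_{k+3}-C\nu\ge B_* .
\]

Since \(\|g_{k+4}\|\le C_0\), the time \(k+4\) is good. ∎

**Proof of Theorem 1.** Consider the algorithm with restarts at radius \(r\). Let \(\mathcal A\) be the event that a restart occurs or statements a to c hold. Lemmas 2 and 3 give \(P(\mathcal A\mid\mathcal F_k)\ge c\) for all \(k\). By Lévy's law, \(P(\mathcal A)=1\).

A run of the algorithm without restarts that stays in \(K\) coincides with a run of the restarted algorithm in which no restart occurs. Taking \(r=1,2,\dots\) proves the theorem. ∎

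**Proof of Theorem 2.** Let \(E_0\) be the first term of equation 3.2. By Sard's theorem, for almost every \(w_0\) the vector \(\lambda w_0\) is a regular value of the map \(w\mapsto\nabla E_0(w)+\lambda w\). Then \(H\) is invertible at every stationary point.

If \(\sigma>0\), equation A.10 gives \(\Sigma\succeq\sigma^2\,\mathbb EJ^TJ\ne0\). So A2 holds in both parts of the theorem. Take \(r\) with \(\lambda r^2>2E(w_0)\), so that \(\min_{\partial K}E>E(w_0)\).

(i) Let \(\mathcal A\) be the event that there are finitely many restarts, statements a to c hold, and \(w_{k+1}-w_k\to0\). From any time, lemma 3 leads with probability at least \(c_*\) to a good time at which \(\varepsilon\) is large. Apply lemma 2 there. If case ii occurs, apply lemma 2 again at the restart, where its last claim is available. Thus \(P(\mathcal A\mid\mathcal F_k)\ge c_*/2\) for all \(k\), and \(P(\mathcal A)=1\).

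(ii) Time 0 is good except with probability \(O(\varepsilon_0^{-q})\). Apply the last claim of lemma 2 with \(s=0\). On the resulting event there is no restart, so the two algorithms coincide. Small values of \(\varepsilon_0\) are covered by enlarging \(C_q\).

In both parts, the iterates are bounded and their increments tend to zero, so their limit set is connected. It consists of stationary points, which are isolated. Hence it is a single point \(w^*\). Statements b and c then force \(\tau(w^*)>0\). ∎

### A.2 Convergence Analysis for the Filter

Here \(p=2\), so \(G=B^{0.01}\), \(n=\lceil B^{2.1}\rceil\), and a noise term sums to \(O(B^{1.08})\) over a block. Put

\[
v_k=w_k-w^*,\qquad \Delta_k=v_{k+1}-v_k,\qquad A_k=\|v_k\|+|\zeta_k| .
\]

Then \(e_k=\langle x_k,v_k\rangle-\sigma\zeta_k\). Let \(\mathcal A\) be the event that the conclusions of theorem 3 hold.

**Lemma 4.** *Assume A3 and \(\sigma>0\). There is a constant \(L\) such that \(P(\mathcal A\mid\mathcal F_s)\ge1/2\) at every stopping time \(s\) with \(\varepsilon_s\ge L(1+A_s)\).*

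**Proof.** *Step 1: Contraction.* Let \(m=\lceil B^{1/2}\rceil\). Split time into groups of \(\ell+1\) indices, and apply A3 and Azuma's inequality entrywise. With overwhelming probability, every window of \(m\) indices in the block satisfies \(\sum\kappa_j^2x_jx_j^T\succeq cmI\). Such a window also satisfies \(\sum x_jx_j^T\succeq cmI\) and \(\sum\kappa_j^2\ge cm\).

Let \(\eta'_k\) be any numbers in \([\eta/3,2\eta]\). Each factor \(I-\eta_k'x_kx_k^T\) has operator norm at most 1. The product over a window is \(I-\sum\eta_k'x_kx_k^T+O(m^2/B^2)\), which has norm at most \(1-cm/B\). Hence, inside the block,

\[
\Big\|\prod_{k=i}^{j-1}(I-\eta_k'x_kx_k^T)\Big\|\le Ce^{-c(j-i)/B}. \tag{A.11}
\]

We may also assume \(|\zeta_k|\le G\) for \(s<k\le s+n\). As long as \(\varepsilon\) stays in \([B/2,2B]\), equation A.11 gives

\[
\|v_k\|\le CA_se^{-c(k-s)/B}+CG,\qquad
|\varepsilon_k-B|\le\frac{C}{B^2}\sum_{j=s}^ke_j^2\le\frac{CA_s^2}{B}+CB^{0.12}. \tag{A.12}
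\]

For large \(L\), the last bound is below \(B/2\). By induction, equation A.12 holds throughout the block. The block ends at a time \(s'\) with \(\varepsilon_{s'}\ge B/2\) and \(A_{s'}\le CG\le\varepsilon_{s'}^{0.02}\).

*Step 2: The weight error is isotropic.* Now consider a block with \(A_s\le B^{0.02}\). By equation A.12,

\[
\|v_k\|+|e_k|\le CG^2,\qquad \eta_k=\eta\big(1+O(B^{-0.88})\big).
\]

Condition on \(\mathcal F_s\) and on the entire input process, which we assume satisfies the window bounds of step 1. The later noise variables remain independent standard gaussians. Define

\[
u_{s+1}=0,\qquad u_{k+1}=P_ku_k+\eta\sigma\zeta_kx_k,\qquad P_k=I-\eta x_kx_k^T .
\]

The sequence \(v_k\) obeys the same recursion with the extra term \(-(\eta_k-\eta)e_kx_k\). Therefore,

\[
\|v_k-u_k\|\le C\|v_{s+1}\|e^{-c(k-s)/B}+CB^{-0.86},\qquad\sum_k\|v_k-u_k\|^2\le CB^{1.04}. \tag{A.13}
\]

The matrices \(D_k=\operatorname{Cov}(u_k)-\frac12\eta\sigma^2I\) satisfy the exact identity

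\[
D_{k+1}=P_kD_kP_k+\tfrac12\eta^3\sigma^2\|x_k\|^2x_kx_k^T .
\]

Hence \(\|D_k\|\le C\eta e^{-c(k-s)/B}+C\eta^2\), whatever the correlation of the inputs. In particular, with overwhelming probability, \(\|u_k\|\le B^{-0.4}\) throughout the block.

Let \(U_k\) be either \(I\) or \(\kappa_kx_kx_{k+1}^T\). The sum \(\sum U_k[u_k,u_k]\) over the block has mean \(\frac12\eta\sigma^2\sum\operatorname{tr}U_k+O(B^{0.1})\).

By equation A.11 and Young's convolution inequality, the linear map \((\zeta_k)\mapsto(u_k)\) has bounded operator norm. The sum is therefore a quadratic form in at most \(n\) standard gaussian variables, with bounded eigenvalues. After diagonalization, equation A.1 bounds its deviation from the mean by \(O(B^{1.08})\).

Taking \(U_k=I\) first gives \(\sum\|u_k\|^2\le CB^{1.1}\). Equation A.13 and the Cauchy-Schwarz inequality then give, for both choices of \(U_k\),

\[
\sum_{k=s}^{s+n-1}U_k[v_k,v_k]=\frac{\eta\sigma^2}{2}\sum_{k=s}^{s+n-1}\operatorname{tr}U_k+O(B^{1.08}). \tag{A.14}
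\]

Consequently, \(\sum\|v_k\|^2\le CB^{1.1}\) and \(\sum\|v_k\|\le CB^{1.6}\).

*Step 3: Growth of \(\varepsilon\).* Since \(e_{k+1}=\langle x_{k+1},v_k\rangle-\eta_k\kappa_ke_k-\sigma\zeta_{k+1}\), we have

\[
\kappa_ke_ke_{k+1}=\kappa_k\langle x_k,v_k\rangle\langle x_{k+1},v_k\rangle-\sigma\zeta_k\kappa_k\langle x_{k+1},v_k\rangle-\eta_k\kappa_k^2e_k^2-\sigma\zeta_{k+1}\kappa_ke_k .
\]

Multiply by \((B/b_k)^2=1+O(B^{-0.88})\) and sum over the block. In the first three terms, dropping this factor costs \(O(B)\), by the bounds just obtained. The four terms then contribute as follows.

- The first sums to \(\frac12\eta\sigma^2\sum\kappa_k^2+O(B^{1.08})\), by equation A.14.
- The third sums to \(-\eta\sigma^2\sum\kappa_k^2+O(B)\). To see this, expand \(e_k^2\) and apply equation A.1 to \(\kappa_k^2(\zeta_k^2-1)\).
- The second, and the fourth with its factor retained, are noise terms once their predictable coefficients are truncated at \(CG^2\). The truncation changes nothing on the event considered.

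Since \(\sum\kappa_k^2\ge cn\), we obtain

\[
\varepsilon_{s+n}^4-B^4=(1+o(1))\,2\mu^2\rho\sigma^2\sum_{k=s}^{s+n-1}\kappa_k^2 . \tag{A.15}
\]

Now use step 1 once, and steps 1 to 3 on every later block. As in lemma 2, equation A.15 makes the failure probabilities summable, with total at most \(1/2\) when \(L\) is large. If no block fails, summing equations A.14 and A.15 gives equation 6.2, because incomplete blocks are negligible. By equation A.13, each of the later blocks ends with \(\|v\|\le2B^{-0.4}\). Applying equation A.13 to the following block then shows that \(v_k\to0\). ∎

**Proof of Theorem 3.** Call a time \(k\) *favorable* if \(\varepsilon_k\ge L(1+A_k)\). By Lévy's law, \(P(\mathcal A\mid\mathcal F_k)\to0\) almost surely outside \(\mathcal A\). So outside \(\mathcal A\), any situation in which this probability is bounded below occurs only finitely often. By lemma 4, favorable times are one such situation. We exhibit two more.

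*First situation: \(\|v_{k+1}\|\le L_1\), for any fixed \(L_1\).* By A3, some \(j\in\{k+2,\dots,k+\ell+1\}\) satisfies \(P(|\kappa_j|\ge c\mid\mathcal F_k)\ge c\). Condition on inputs with \(|\kappa_j|\ge c\), and require \(|\zeta_i|\le1\) for \(k<i<j\). Then \(\|v_{j-1}\|\) and \(\|v_j\|\) are bounded. So either \(j-1\) is favorable or \(\varepsilon_{j-1}\le C\).

In the latter case, take a large constant \(\nu\). Require \(|e_j|,|e_{j+1}|\in[\nu,2\nu]\), with signs such that

\[
\kappa_{j-1}e_{j-1}e_j\ge0,\qquad\kappa_je_je_{j+1}<0 .
\]

The variables \(\zeta_j\) and \(\zeta_{j+1}\) achieve this with probability bounded below. Then \(\varepsilon_j\le C\), \(\varepsilon_{j+1}\ge c\nu^2\), and \(A_{j+1}\le C\nu\). Hence \(j+1\) is favorable.

*Second situation, under A4: for a large constant \(L_2\),*

\[
\eta_k\|x_k\|^2>1,\qquad\langle v_{k+1},\Delta_k\rangle\ge0,\qquad\|\Delta_k\|\ge L_2,\qquad\|v_{k+1}\|\ge1. \tag{A.16}
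\]

The angle between \(v_{k+1}\) and \(\Delta_k\) is at most \(\pi/2\). By A4, with conditional probability bounded below, \(x_{k+1}\) lies near their bisector and satisfies

\[
\langle x_{k+1},v_{k+1}\rangle\ge c\|v_{k+1}\|,\qquad\langle x_{k+1},\Delta_k\rangle\ge c\|\Delta_k\| .
\]

Require also \(\zeta_{k+1}\in[-1,0]\). Since \(b_k<\mu X^2\),

\[
\varepsilon_{k+1}\ge\frac{\rho\,e_{k+1}\langle x_{k+1},\Delta_k\rangle}{b_k}\ge cL_2\|v_{k+1}\| .
\]

So \(k+1\) is favorable if \(L_2\) is large.

It follows that almost surely outside \(\mathcal A\), we have \(\|v_k\|\to\infty\) and only finitely many times are favorable. Under A4, equation A.16 also holds only finitely often. We now derive a contradiction.

We have the identities

\[
\|v_{k+1}\|^2-\|v_k\|^2=-\eta_ke_k^2\big(2-\eta_k\|x_k\|^2\big)-2\sigma\eta_ke_k\zeta_k=2\langle v_{k+1},\Delta_k\rangle-\|\Delta_k\|^2 .
\]

We claim that for all large \(k\),

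\[
\|v_{k+1}\|^2-\|v_k\|^2\le-c\,\eta_ke_k^2+C(1+\zeta_k^2). \tag{A.17}
\]

If \(\mu\le2\), then \(\eta_k\|x_k\|^2\le2X^2/(X^2+\varepsilon_{\min})<2\), and the first identity proves the claim. The same argument works for any \(\mu\) when \(\eta_k\|x_k\|^2\le1\).

In the remaining case, A4 holds and \(\eta_ke_k^2\le\|\Delta_k\|^2\). Since equation A.16 fails, either \(\langle v_{k+1},\Delta_k\rangle<0\) or \(\|\Delta_k\|<L_2\). In the first case the second identity proves the claim. In the second case \(\eta_ke_k^2<L_2^2\), and the first identity proves it.

Summing equation A.17 and using the strong law of large numbers gives \(\sum_{j<k}\eta_je_j^2=O(k)\).

Cut time into windows \(\{k+1,\dots,k+\ell\}\), with \(k\) a multiple of \(\ell\). Call a window *exciting* if \(|\zeta_j|\le1\) throughout it and some \(j\) in it satisfies \(|\langle x_j,v_{k+1}\rangle|\ge c\|v_{k+1}\|\). By A3, a window is exciting with conditional probability bounded below. By the strong law for martingales, exciting windows almost surely have positive lower density. Hence the window sums \(\sum\eta_je_j^2\) stay bounded along some infinite sequence of exciting windows.

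On these windows, \(\|\Delta_j\|^2\le\mu\eta_je_j^2\) is bounded. Some \(j\) in each of them therefore has \(|e_j|\ge c\|v_{k+1}\|-O(1)\). Because \(j\) is not favorable, \(\eta_j\ge c/\|v_{k+1}\|\). Thus \(\eta_je_j^2\ge c\|v_{k+1}\|\to\infty\), a contradiction. Hence \(P(\mathcal A)=1\). ∎

### A.3 Analysis for a Decaying Meta Step

**Proof of Theorem 4.** It suffices to show that, for every \(r\), the algorithm with restarts at radius \(r\) restarts almost surely.

Put \(Y_k=1+\|\zeta_k\|\). Then

\[
\varepsilon_{k+1}\le\varepsilon_k+\frac{CY_kY_{k+1}}{(k+1)\,\varepsilon_k^2},
\qquad\text{so}\qquad
\varepsilon_{k+1}^3\le\varepsilon_k^3+\frac{C(Y_kY_{k+1})^3}{k+1}.
\]

The strong law of large numbers and summation by parts give \(\varepsilon_k=O((\log k)^{1/3})\) almost surely.

By equation A.10, which uses only A1, we have \(P(\|g_k\|\ge t\mid\mathcal F_{k-1})\ge ce^{-Ct^2}\) for \(t\ge1\). With \(t=(\log k)^{0.4}\), these probabilities have an infinite sum. By the conditional Borel-Cantelli lemma, \(\|g_k\|\ge(\log k)^{0.4}\) infinitely often. Along those times, the proposed step length \(\eta_k\|g_k\|\) tends to infinity. It eventually exceeds \(2r\), which forces a restart. ∎
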